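\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{game}{Game}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{The Tabular Rate Is Achievable in Offline RL\\ with Linear $q^\pi$-Realizability and Concentrability}
\author{Claude}
\date{Autonomous unpublished manuscript}

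\begin{document}
\maketitle

\begin{abstract}
We determine the sample complexity of offline reinforcement learning (RL) with horizon $H$ when every policy has an action-value function that is nearly linear in $d$ known features, and the data are trajectories with concentrability coefficient $C$.
Tkachuk, Weisz and Szepesv\'ari (2024) proved that $\tilde O(C^4H^7d^4/\eps^2)$ trajectories yield an $\eps$-optimal policy.
All later bounds that we know of are of order $CH^5d^2/\eps^2$ or larger.
We show that the minimax rate is $\tilde\Theta(CH^3d/\eps^2)$, as it is for tabular problems with $d$ state-action pairs per stage.
Our learner tolerates misspecification of order $\eps/H$, which is also optimal.
The proof does not need linearity: for a general function class, a log covering number takes the place of $d$.
At the price of a factor $\min\{d,H\}$, the data need only cover the policy we compete with.
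For $\eps\le1$, trajectories can be replaced by unlinked transitions drawn from the stage marginals of the behavior policy.
The main tool is a game between two value estimators, whose disagreements telescope along the data distribution.
Our learners are not computationally efficient.
\end{abstract}

\section{Introduction}\label{sec:intro}

An offline RL method must find a good policy in a Markov decision process (MDP) from data that someone else collected.
When the state space is large, this calls for one assumption on coverage and another on representation.
We work with \emph{concentrability}, under which no policy visits a state-action pair more than $C$ times as often as the data do, and \emph{linear $q^\pi$-realizability}, under which the action values of every policy are linear in $d$ known features, up to an error $\eta$.

For general offline data these two assumptions are not enough \cite{foster}.
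Tkachuk, Weisz and Szepesv\'ari \cite{tws} discovered that they become enough when the data consist of trajectories.
Their bound has since been reduced \cite{tst,zheng}, but it remains at least a factor $H^2d$ above the tabular rate (Table~\ref{tab}).
These analyses also rely on linearity and on coverage of all policies.
This raises the following question.
\begin{center}
\emph{How many trajectories are needed in this setting, and which of its assumptions are essential?}
\end{center}
We show that the answer is $CH^3d/\eps^2$ up to logarithmic factors, and that the largest tolerable $\eta$ is of order $\eps/H$.
We also show that polynomial sample complexity survives the removal of linearity, of all-policy coverage, and of the links between consecutive transitions.
The essential ingredients are realizability for all policies, and data whose next-state distribution at one stage is its state distribution at the following stage.

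\begin{table}[t]
\centering\small
\begin{tabular}{llllc}
\toprule
Work & Coverage & Trajectories $\times\,\eps^2$ & Allowed $\eta$ & Poly.\ time\\
\midrule
Tkachuk et al.\ \cite{tws} & all policies & $C^4H^7d^4$ & $\eps^2/(C^2H^5d^2)$ & no\\
Tkachuk et al.\ \cite{tst} & all policies & $C^3H^7d^3$ & stated for $0$ & no\\
Zheng \cite{zheng} & all policies & $CH^7d^2$ & $0$ & yes\\
Zheng \cite{zheng} & all policies (cov.) & $CH^3d(L_2^2+H^2d)$ & $\eps/(H\sqrt{Cd})$ & yes\\
\midrule
\textbf{Theorem~\ref{thm:main}} & all policies & $CH^3d$ & $\eps/H$ & no\\
\textbf{Theorem~\ref{thm:lower}} (lower bound) & all policies & $CH^3d$ & $\eps/H$ & --\\
\textbf{Theorem~\ref{thm:single}} & one policy $\pi$ & $C^\pi H^3d\min\{d,H\}$ & $\eps/H$ & no\\
\bottomrule
\end{tabular}
\caption{Policy optimization under linear $q^\pi$-realizability, with constants and logarithms omitted. In the fourth row, coverage is required only of feature covariances, and $L_2$ bounds the parameter norm for features of norm at most one. The third row is the sample budget implied by the parameter choices in \cite{zheng}.}
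\label{tab}
\end{table}

\section{Related Works}\label{sec:related}

\textbf{Lower bounds:}
Foster et al.\ \cite{foster} rule out sample-efficient learning from general data distributions under concentrability and all-policy realizability.
Trajectories do not remove the hardness if only the target policy is realizable \cite{jia}, or if only the optimal policy is realizable and covered \cite{liu}.
For discounted problems with Bellman completeness, Xi and Xie \cite{xixie} show that offline learning with function approximation costs one more factor of the horizon than tabular learning.
Theorem~\ref{thm:main} shows that our setting has no such gap.
Our sample lower bound adapts a standard tabular construction (see, e.g., \cite{finetune}), and is included to certify optimality under exactly our assumptions.

\textbf{Upper bounds:}
Classical guarantees assume Bellman completeness \cite{chenjiang}, which $q^\pi$-realizability does not imply.
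Weisz et al.\ \cite{weisz} recover a linear MDP by skipping the states where actions hardly matter, and the learners of \cite{tws,tst} search over possible skipping rules.
The second of these papers also evaluates a policy from $\tilde O(C^5H^7d^3/\eps^2)$ trajectories when the behavior policy is known.
The work closest to ours is that of Zheng \cite{zheng}, who obtains a polynomial-time learner from pointwise confidence intervals and a \emph{witness policy} built backward by mixing extreme actions.
That paper leaves the dependence on $H$, $d$ and $C$ open for improvement.
Evaluation with an unknown behavior policy and coverage of the target alone is studied for linear features in \cite{switch}, and we claim no priority for these two aspects of Theorem~\ref{thm:general}(b).

\textbf{Techniques:}
The witness of Lemma~\ref{lem:witness} is of the kind used in \cite{zheng}, and the mixing of extreme actions goes back to \cite{weisz}.
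Comparing two candidates on the set where one exceeds the other is the Scheff\'e test \cite{devroye}.
In offline RL, pairwise comparisons appear in \cite{bvft}, and Bellman residuals are tested against weight functions in \cite{bro}.
Amortila et al.\ \cite{amortila} use a disagreement margin to stop $C$ from amplifying misspecification, as we do.
Our quadratic correction is a form of the total variance argument \cite{azar}, and settling a claim by a contest with one honest player is the idea of a refereed game \cite{feige}.
Theorem~\ref{thm:single} uses exponential weights against pessimistic critics, following \cite{pacle,bcp}.
What we add is the rule by which two estimates concede to each other (Lemma~\ref{lem:concede}), and the telescoping bound on the total concession (Lemma~\ref{lem:telescope}).
Together they replace state skipping and pointwise confidence intervals.

\section{Setting}\label{sec:setting}

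Write $[k]=\{1,\dots,k\}$ and $(t)_+=\max\{t,0\}$.
The MDP is that of \cite{tws}.
It has a finite action set $\cA$ and disjoint finite state sets $\cS_1=\{s_1\},\cS_2,\dots,\cS_{H+1}$, the last containing only a terminal state.
An action taken in $\cS_h$, $h\in[H]$, produces a random reward in $[0,1]$ and a random next state in $\cS_{h+1}$.

Let $\Pi$ be the set of memoryless, possibly randomized, policies.
The restriction of $\pi\in\Pi$ to $\cS_h$ is its \emph{decision rule} $\pi_h$.
Its value and action-value functions at stage $h$ are $v_h^\pi$ and $q_h^\pi$, with values in $[0,H+1-h]$.
Put $J(\pi)=v_1^\pi(s_1)$, and let $\pi^\star\in\Pi$ be optimal from every state.
We write $\nu_h^\pi$ for the law of the stage-$h$ state-action pair under $\pi$, and $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$.

\subsection{Assumptions and Problem Statement}

A feature map $\phi$ with values in $\mathbb R^d$ and $\|\phi(s,a)\|_2\le L_1$ is given.

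\begin{assumption}[Approximate linear $q^\pi$-realizability]\label{ass:linear}
For every $\pi\in\Pi$ and $h\in[H]$, some $\theta$ with $\|\theta\|_2\le L_2$ satisfies $|q_h^\pi(s,a)-\ip{\phi(s,a),\theta}|\le\eta$ on $\cS_h\times\cA$.
\end{assumption}

We will deduce the linear results from a more general condition.
To apply it to an infinite class, take $\cF_h$ to be a cover in the supremum norm.

\begin{assumption}[Approximate $q^\pi$-realizability]\label{ass:general}
For each $h\in[H]$ the learner has a set $\cF_h$ of at most $N$ functions $\cS_h\times\cA\to[0,H]$.
For every $\pi\in\Pi$, some $f\in\cF_h$ satisfies $\|f-q_h^\pi\|_\infty\le\zeta$.
\end{assumption}

\begin{assumption}[Trajectory data]\label{ass:data}
The learner observes $n$ independent trajectories $(s_h^j,a_h^j,r_h^j,s_{h+1}^j)_{h\in[H]}$, $j\in[n]$, generated from $s_1$ by an unknown behavior policy.
\end{assumption}

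The behavior policy is memoryless in \cite{tws}.
Here it may depend on the history, so mixtures of policies are allowed.
Let $\mu_h$ be the law of $(s_h^1,a_h^1)$, and let $\hE_h$ denote the average over the $n$ tuples $(S,A,R,S')=(s_h^j,a_h^j,r_h^j,s_{h+1}^j)$.
With the convention $0/0=0$, the coverage coefficient of a policy is
\[
C^\pi=\max_{h\in[H]}\ \max_{(s,a)\in\cS_h\times\cA}\frac{\nu_h^\pi(s,a)}{\mu_h(s,a)}\in[1,\infty].
\]

\begin{assumption}[Concentrability]\label{ass:conc}
$C^\pi\le C$ for every $\pi\in\Pi$.
\end{assumption}

\begin{problem}\label{prob}
Under Assumptions~\ref{ass:linear}, \ref{ass:data} and \ref{ass:conc}, how small can $n$ be, and how large can $\eta$ be, if a learner is to return $\hat\pi\in\Pi$ with $J(\pi^\star)-J(\hat\pi)\le\eps$ with probability at least $1-\delta$?
\end{problem}

\section{Result}\label{sec:result}

Throughout, $\eps\in(0,H]$ and $\delta\in(0,1)$.
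Our first two theorems settle Problem~\ref{prob} up to logarithmic factors.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:linear}, \ref{ass:data} and \ref{ass:conc} hold, with $\eta\le\eps/(400H)$ and
\[
n\ge\frac{5000\,CH^3}{\eps^2}\left(5d\log\Big(3+\frac{800\sqrt d\,HL_1L_2}{\eps}\Big)+\log\frac{4H}{\delta}\right).
\]
With probability at least $1-\delta$, the learner of Section~\ref{sec:learner} returns $\hat\pi$ with $J(\pi^\star)-J(\hat\pi)\le\eps$.
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold for every learner, even if the behavior policy is memoryless and known.
\begin{enumerate}
\item[(a)] Let $H\ge6$, $d\ge3$, $C\ge4$, $\eps\le H/768$ and $n\le c\,CH^3d/\eps^2$.
On some instance of Problem~\ref{prob} with $\eta=0$, $L_1=1$ and $L_2=H\sqrt d$, we have $J(\pi^\star)-J(\hat\pi)>\eps$ with probability at least $1/7$.
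\item[(b)] Let $H\ge2$, $\eta\in(0,1/2]$ and $n\ge1$.
On some instance with $d=L_1=1$, $L_2=H$ and $C=2$, we have $J(\pi^\star)-J(\hat\pi)>(H-1)\eta/4$ with probability at least $1/7$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} is a special case of a result for general function classes.

\begin{theorem}[General classes]\label{thm:general}
Let Assumptions~\ref{ass:general} and \ref{ass:data} hold with $\zeta=\eps/(100H)$, and put $\iota=\log(4HN^5/\delta)$.
Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:conc}, if $n\ge5000\,CH^3\iota/\eps^2$, then $J(\pi^\star)-J(\hat\pi)\le\eps$.
\item[(b)] For a fixed $\pi\in\Pi$, if $n\ge5000\,C^\pi H^3\iota/\eps^2$, then the estimate $\hat J(\pi)$ of Section~\ref{sec:learner} satisfies $|\hat J(\pi)-J(\pi)|\le\eps$.
\end{enumerate}
\end{theorem}

A second learner dispenses with Assumption~\ref{ass:conc}.

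\begin{theorem}[Single-policy coverage]\label{thm:single}
Let Assumptions~\ref{ass:linear} and \ref{ass:data} hold with $\eta\le\eps/(400H)$.
With probability at least $1-\delta$, the learner of Appendix~\ref{app:single} returns $\check\pi\in\Pi$ such that $J(\pi)-J(\check\pi)\le\eps$ for every $\pi\in\Pi$ with
\[
n\ge\kappa\,C^\pi H^3d\min\{d,H\}/\eps^2 .
\]
Here $\kappa$ is logarithmic in $H,d,L_1,L_2,1/\eps,1/\delta$ and $\log(2|\cA|)$.
If Assumption~\ref{ass:linear} is replaced by Assumption~\ref{ass:general} with $\zeta=\eps/(100H)$, the same holds under the condition $n\ge\kappa'\,C^\pi H^7\log(2|\cA|)\log(N+1)/\eps^4$, where $\kappa'=O(\log(4H/\delta))$.
\end{theorem}

Finally, the transitions need not be linked into trajectories.

\begin{proposition}[Unlinked transitions]\label{prop:unlinked}
Suppose that for each $h\in[H]$ the learner has $n$ independent transitions $(S,A,R,S')$ with $(S,A)\sim\mu_h$.
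The samples of different stages may be independent, or dependent in any way.
For $\eps\le1$, Theorems~\ref{thm:main}, \ref{thm:general} and \ref{thm:single} remain true once their requirements on $n$ are multiplied by three.
\end{proposition}

Theorems~\ref{thm:main} and \ref{thm:general} are proved in Section~\ref{sec:proof}.
Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}, Theorem~\ref{thm:single} in Appendix~\ref{app:single}, and Proposition~\ref{prop:unlinked} in Appendix~\ref{app:telescope}.
The rest of this section develops the tools and the learner under Assumptions~\ref{ass:general} and \ref{ass:data}, with
\begin{equation}\label{eq:params}
\zeta=\frac{\eps}{100H},\qquad
\gamma_h=7(H+1-h)\zeta,\qquad
\lambda=\frac{\eps}{24H^2},\qquad
\iota=\log\frac{4HM^5}{\delta},\qquad
\beta=\frac{7\iota}{\lambda n}.
\end{equation}
We take $M=N$ everywhere except in Appendix~\ref{app:single}.

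\subsection{Background Theory}

The performance difference identity \cite{kakade} states that for $\pi,\sigma\in\Pi$,
\begin{equation}\label{eq:pdl}
J(\pi)-J(\sigma)=\sum_{h=1}^H\E_{\nu_h^\pi}\big[q_h^\sigma(S,A)-v_h^\sigma(S)\big].
\end{equation}
Without Bellman completeness, the backup of a function $V$ need not be close to $\cF_h$.
It is close when $V$ is nearly the value function of a policy, which motivates the next definition.

\begin{definition}
Functions $f:\cS_h\times\cA\to[0,H]$ and $V:\cS_{h+1}\to[0,H]$ form an \emph{honest pair} if some $\sigma\in\Pi$ satisfies $\|f-q_h^\sigma\|_\infty\le\zeta$ and $\|V-v_{h+1}^\sigma\|_\infty\le\zeta$.
\end{definition}

Honesty depends on the MDP and not on the data.
It can be maintained as long as each state is assigned a value between its smallest and largest action value.

\begin{lemma}[Honest strategy]\label{lem:witness}
Let $V_{H+1}=0$.
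For $h=H,\dots,1$, a player picks $f_h\in\cF_h$ and is then handed an arbitrary function $V_h$ with
\begin{equation}\label{eq:range}
\min_af_h(s,a)\le V_h(s)\le\max_af_h(s,a)\qquad\text{for all }s\in\cS_h.
\end{equation}
The player has a strategy under which every pair $(f_h,V_{h+1})$ is honest and, once all rounds are complete, every $\pi\in\Pi$ satisfies
\begin{equation}\label{eq:witness}
\Big|J(\pi)-V_1(s_1)-\sum_{h=1}^H\E_{\nu_h^\pi}\big[f_h(S,A)-V_h(S)\big]\Big|\le3H\zeta .
\end{equation}
\end{lemma}

\begin{proof}
The player builds a policy $\sigma$ backward.
At the start of round $h$, the rules $\sigma_{h+1},\dots,\sigma_H$ are fixed and $\|V_{h+1}-v_{h+1}^\sigma\|_\infty\le\zeta$.
These rules determine $q_h^\sigma$.
The player picks $f_h\in\cF_h$ within $\zeta$ of $q_h^\sigma$, so $(f_h,V_{h+1})$ is honest.
By \eqref{eq:range}, at each $s\in\cS_h$ some mixture $\sigma_h(\cdot|s)$ of a minimizer and a maximizer of $f_h(s,\cdot)$ has $f_h(s,\sigma)=V_h(s)$.
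Then $\|V_h-v_h^\sigma\|_\infty\le\zeta$, which continues the induction.
At the end, substitute $V_1(s_1),f_h,V_h$ for $J(\sigma),q_h^\sigma,v_h^\sigma$ in \eqref{eq:pdl}.
The total error is at most $(2H+1)\zeta\le3H\zeta$.
\end{proof}

This strategy uses knowledge of the MDP.
It appears only in the analysis.

\subsection{Testing for Honesty}

For $t\in[0,H]$ define
\[
p(t)=t(3H-t),\qquad U(t)=t+\lambda p(t),\qquad D(t)=t-\lambda p(t).
\]
The map $U$ is concave, $D$ is convex, both vanish at $0$, and
\begin{equation}\label{eq:UD}
U'(t),D'(t)\in[\tfrac12,\tfrac32],\qquad t-2\lambda H^2\le D(t)\le t\le U(t)\le t+2\lambda H^2 .
\end{equation}
For $B\subseteq\cS_h\times\cA$, the following statistics measure the evidence that $f$ is too high, or too low, on $B$:
\begin{align*}
T_h^+(f,V,B)&=\hE_h\Big[\mathbf 1_B(S,A)\big(D(f(S,A))-R-D(V(S'))-3\zeta\big)\Big],\\
T_h^-(f,V,B)&=\hE_h\Big[\mathbf 1_B(S,A)\big(R+U(V(S'))-U(f(S,A))-3\zeta\big)\Big].
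\end{align*}
For an honest pair, the curvature of $U$ and $D$ gives each summand a negative drift that offsets its variance.
This is why a threshold of order $1/n$ suffices (proof in Appendix~\ref{app:test}).

\begin{lemma}[Honest pairs pass]\label{lem:test}
Fix $h$, an honest pair $(f,V)$ and a set $B$.
Each of $T_h^+(f,V,B)$ and $T_h^-(f,V,B)$ exceeds $\beta$ with probability at most $e^{-\iota}$.
\end{lemma}

\subsection{The Role of Trajectory Data}

Given $f_h\in\cF_h$ and $u_h:\cS_h\times\cA\to[0,\infty)$, define
\begin{equation}\label{eq:excess}
\begin{aligned}
x_h(s,a)&=\big(D(f_h(s,a))-u_h(s,a)-\gamma_h\big)_+, &\qquad B_h&=\{(s,a):x_h(s,a)>0\},\\
y_h(s)&=\min_ax_h(s,a), & z_h(s,a)&=x_h(s,a)-y_h(s),
\end{aligned}
\end{equation}
and put $y_{H+1}=0$.
Thus $x_h$ is the excess of one estimate over another, $y_h$ is the part of the excess shared by all actions, and $z_h$ is the rest.
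All three take values in $[0,H]$.

\begin{lemma}[Telescoping]\label{lem:telescope}
For each $h$, fix a set $\cU_h$ of nonnegative functions on $\cS_h\times\cA$, and suppose $|\cF_h|,|\cU_h|\le M$.
There is an event $\cE_2$ of probability at least $1-\delta/2$ on which the following holds.
If $(f_h,u_h)\in\cF_h\times\cU_h$, $h\in[H]$, satisfy
\begin{equation}\label{eq:step}
\hE_h\big[x_h(S,A)-y_{h+1}(S')\big]\le2\beta\qquad\text{for all }h\in[H],
\end{equation}
then every $\pi\in\Pi$ satisfies
\begin{equation}\label{eq:total}
y_1(s_1)+2\sum_{h=1}^H\E_{\nu_h^\pi}z_h\le10\,C^\pi H\beta .
\end{equation}
\end{lemma}

The reason is that the next states of stage $h$ are the states of stage $h+1$.
Summing \eqref{eq:step} therefore gives
\begin{equation}\label{eq:emp}
y_1(s_1)+\sum_{h=1}^H\hE_hz_h(S,A)\le2H\beta .
\end{equation}
Every term on the left is nonnegative, so one change of measure leads to \eqref{eq:total} (details in Appendix~\ref{app:telescope}).
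No other step relates the data of different stages.

\subsection{Intuition Behind the Learner}

Two players dispute the value of a policy $\pi$, working backward from the last stage.
Max argues for a high value and proposes $f_h$.
Min argues for a low value and proposes $g_h$.
The data can check each proposal against that player's own next-stage values, on the set where Max's proposal is the larger one.
If both pass, the average excess at stage $h$ is at most the average excess of the next-stage values, plus $2\beta$.

Suppose the next-stage values were simply $f_{h+1}(s,\pi)$ and $g_{h+1}(s,\pi)$.
Their excess would be measured at the actions of $\pi$, while the previous check controlled it at the logged actions.
Passing from one to the other could cost a factor $C$ at every stage.

We instead make the players concede.
At each state Max lowers its value and Min raises its value, until the excess is at most $y_h(s)$, its minimum over all actions.
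This never forces a player outside its own range of action values.
An honest player can therefore stay honest, because its conceded values belong to some other policy, and all policies are realizable.
The concession is proportional to $z_h$, which is exactly the part of the excess that is not passed on to earlier stages.
Hence each unit of statistical error is paid for once, and the total cost is $O(CH\beta)$.
Adding the bias $O(\lambda H^2)$ of $U$ and $D$ gives an error of order $\lambda H^2+CH\iota/(\lambda n)$, which balances at $\sqrt{CH^3\iota/n}$.

\subsection{Learner}\label{sec:learner}

\begin{game}[for a policy $\pi$]\label{game}
Set $V_{H+1}=W_{H+1}=0$. For $h=H,\dots,1$:
\begin{enumerate}
\item Max picks $f_h\in\cF_h$, and then Min picks $g_h\in\cF_h$. Define $x_h,y_h,z_h,B_h$ by \eqref{eq:excess} with $u_h=U\circ g_h$.
\item If $T_h^+(f_h,V_{h+1},B_h)>\beta$, the game ends with payoff $0$. Otherwise, if $T_h^-(g_h,W_{h+1},B_h)>\beta$, it ends with payoff $H$.
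\item If both tests are passed, set, for $s\in\cS_h$,
\begin{align*}
V_h(s)&=\max\Big\{\min_af_h(s,a),\ f_h(s,\pi)-2z_h(s,\pi)\Big\},\\
W_h(s)&=\min\Big\{\max_ag_h(s,a),\ g_h(s,\pi)+2z_h(s,\pi)\Big\}.
\end{align*}
\end{enumerate}
If all $H$ rounds are completed, the payoff is $V_1(s_1)$.
\end{game}

Given the data, this is a finite game of perfect information.
The learner computes its value
\[
\hat J(\pi)=\max_{f_H}\min_{g_H}\cdots\max_{f_1}\min_{g_1}\ \text{payoff}.
\]
Let $\Pi_\cF$ be the set of policies whose rule at each stage $h$ is greedy for some member of $\cF_h$, with ties broken in a fixed order.
The learner returns
\[
\hat\pi\in\operatorname*{arg\,max}_{\pi\in\Pi_\cF}\hat J(\pi).
\]
Under Assumption~\ref{ass:linear}, we let $\cF_h$ consist of the functions $\ip{\phi(\cdot,\cdot),\theta}$ clipped to $[0,H]$, where $\theta$ ranges over
\begin{equation}\label{eq:grid}
\Theta=\{\theta\in\rho\mathbb Z^d:\|\theta\|_2\le L_2\},\qquad \rho=\frac{\zeta}{4L_1\sqrt d}.
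\end{equation}
The learner then needs the features only at the sampled states.
It uses neither $C$ nor the behavior policy.

\section{Proof of Theorems~\ref{thm:main} and \ref{thm:general}}\label{sec:proof}

We first verify that the concessions in Step~3 have the intended effect.

\begin{lemma}[Concession]\label{lem:concede}
In Game~\ref{game}, both $(f_h,V_h)$ and $(g_h,W_h)$ satisfy \eqref{eq:range}, and
\begin{equation}\label{eq:concede}
D(V_h(s))-U(W_h(s))-\gamma_h\le y_h(s)\qquad\text{for all }s\in\cS_h .
\end{equation}
Inequality \eqref{eq:concede} also holds for $h=H+1$.
\end{lemma}

\begin{proof}
For $h=H+1$ both sides of \eqref{eq:concede} vanish.
Let $h\le H$ and drop the index $h$.
Since $z\ge0$,
\[
\min_af(s,a)\le V(s)\le f(s,\pi),\qquad g(s,\pi)\le W(s)\le\max_ag(s,a),
\]
which gives \eqref{eq:range}.
As $D$ is convex and $U$ is concave, Jensen's inequality gives
\[
D(f(s,\pi))-U(g(s,\pi))-\gamma\le x(s,\pi).
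\]
Suppose that $V(s)=f(s,\pi)-2z(s,\pi)$ or $W(s)=g(s,\pi)+2z(s,\pi)$.
Both maps have slope at least $1/2$, so the left side of \eqref{eq:concede} is at most $x(s,\pi)-z(s,\pi)=y(s)$.
In the remaining case $V(s)=\min_af(s,a)$ and $W(s)=\max_ag(s,a)$.
The left side is then at most $D(f(s,a))-U(g(s,a))-\gamma\le x(s,a)$ for every $a$, and hence at most $y(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\Pi_0=\Pi_\cF$ for part (a), and $\Pi_0=\{\pi\}$ for part (b).
In both cases the policies of $\Pi_0$ use at most $N$ decision rules at each stage.

\textbf{The good event:}
In a game for a policy in $\Pi_0$, the arguments of the two tests of round $h$ are determined by $f_h,g_h,f_{h+1},g_{h+1}$ and the rule at stage $h+1$.
So at most $2HN^5$ tests can ever occur, and this list does not depend on the data.
Let $\cE_1$ be the event that every test on the list whose first two arguments form an honest pair is passed.
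By Lemma~\ref{lem:test}, it has probability at least $1-\delta/2$.
Let $\cE_2$ be the event of Lemma~\ref{lem:telescope} for $\cU_h=\{U\circ g:g\in\cF_h\}$.
We work on $\cE_1\cap\cE_2$.

Consider any play that completes all rounds.
Add the two tests of round $h$.
The rewards cancel, and $\gamma_h-\gamma_{h+1}=7\zeta$, so
\begin{align*}
2\beta&\ge\hE_h\Big[\mathbf 1_{B_h}\big(D(f_h(S,A))-U(g_h(S,A))-\gamma_h\big)\Big]\\
&\qquad-\hE_h\Big[\mathbf 1_{B_h}\big(D(V_{h+1}(S'))-U(W_{h+1}(S'))-\gamma_{h+1}-\zeta\big)\Big]\\
&\ge\hE_h\big[x_h(S,A)-y_{h+1}(S')\big].
\end{align*}
The last step uses the definition of $B_h$, Lemma~\ref{lem:concede} and $y_{h+1}\ge0$.
Thus every completed play satisfies \eqref{eq:step}, and therefore \eqref{eq:total}.

For part (a), let $\pi^\dagger\in\Pi_\cF$ be greedy at each stage for a function within $\zeta$ of $q_h^{\pi^\star}$.
Since $\hat J(\pi^\dagger)\le\hat J(\hat\pi)$,
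\[
J(\pi^\star)-J(\hat\pi)\le
\underbrace{J(\pi^\star)-J(\pi^\dagger)}_{\rm(I)}
+\underbrace{J(\pi^\dagger)-\hat J(\pi^\dagger)}_{\rm(II)}
+\underbrace{\hat J(\hat\pi)-J(\hat\pi)}_{\rm(III)} .
\]

\textbf{Bounding (I):}
At every state, $q_h^{\pi^\star}(s,\pi^\dagger)\ge v_h^{\pi^\star}(s)-2\zeta$.
By \eqref{eq:pdl}, ${\rm(I)}\le2H\zeta$.

\textbf{Bounding (II):}
Fix $\pi\in\Pi_0$.
By Lemma~\ref{lem:concede}, Max can follow the honest strategy of Lemma~\ref{lem:witness}.
It then passes all of its tests, whatever Min does.
If the game ends early, the payoff is $H\ge J(\pi)$.
Otherwise we combine $f_h(s,\pi)-V_h(s)\le2z_h(s,\pi)$ with \eqref{eq:witness} and \eqref{eq:total}:
\[
J(\pi)-V_1(s_1)\le3H\zeta+2\sum_h\E_{\nu_h^\pi}z_h\le3H\zeta+10C^\pi H\beta .
\]
The value of the game is at least what this strategy guarantees.
Hence
\begin{equation}\label{eq:II}
J(\pi)-\hat J(\pi)\le3H\zeta+10C^\pi H\beta\qquad\text{for all }\pi\in\Pi_0 .
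\end{equation}

\textbf{Bounding (III):}
Fix $\pi\in\Pi_0$, and now let Min follow the honest strategy, with $(g_h,W_h)$ in place of $(f_h,V_h)$.
If the game ends early, the payoff is $0\le J(\pi)$.
Otherwise $W_h(s)-g_h(s,\pi)\le2z_h(s,\pi)$ and \eqref{eq:witness} give
\[
W_1(s_1)\le J(\pi)+3H\zeta+2\sum_h\E_{\nu_h^\pi}z_h .
\]
By \eqref{eq:UD} and \eqref{eq:concede}, the payoff satisfies
\[
V_1(s_1)\le W_1(s_1)+4\lambda H^2+7H\zeta+y_1(s_1).
\]
Adding these inequalities and applying \eqref{eq:total}, we obtain
\begin{equation}\label{eq:III}
\hat J(\pi)-J(\pi)\le4\lambda H^2+10H\zeta+10C^\pi H\beta\qquad\text{for all }\pi\in\Pi_0 .
\end{equation}

\textbf{Combining the bounds:}
By \eqref{eq:params}, $\beta=168H^2\iota/(\eps n)$.
In part (a) we get
\[
J(\pi^\star)-J(\hat\pi)\le4\lambda H^2+15H\zeta+20CH\beta
=\frac\eps6+\frac{3\eps}{20}+\frac{3360\,CH^3\iota}{\eps n}\le\eps .
\]
Part (b) follows from \eqref{eq:II} and \eqref{eq:III} by the same calculation, with $C^\pi$ in place of $C$.
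\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a parameter from Assumption~\ref{ass:linear} and round each coordinate toward zero to a multiple of $\rho$.
The result lies in the set $\Theta$ of \eqref{eq:grid}, and predictions change by at most $L_1\rho\sqrt d=\zeta/4$.
Since $\eta\le\zeta/4$,
\begin{equation}\label{eq:round}
\min_{\theta\in\Theta}\ \max_{(s,a)\in\cS_h\times\cA}|q_h^\pi(s,a)-\ip{\phi(s,a),\theta}|\le\zeta/2
\qquad\text{for all }\pi\in\Pi,\ h\in[H].
\end{equation}
Clipping to $[0,H]$ does not increase this error.
So Assumption~\ref{ass:general} holds with
\[
N=|\Theta|\le(2\lceil L_2/\rho\rceil+1)^d\le\big(3+800\sqrt d\,HL_1L_2/\eps\big)^d,
\]
and Theorem~\ref{thm:general}(a) applies.
\end{proof}

\section{Limitations and Conclusions}

With trajectory data and concentrability, linearly $q^\pi$-realizable MDPs have the same minimax sample complexity as tabular MDPs of the same dimension, up to logarithms.
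The argument extends to nonlinear classes, to coverage of a single policy, and to unlinked transitions.

Several questions remain.
Our learners enumerate a cover and take exponential time, so Zheng's results \cite{zheng} remain the best we know among polynomial-time methods.
We do not know whether the optimal rate can be reached efficiently.
Our change of measure uses density ratios, and does not apply under the weaker covariance coverage also treated in \cite{zheng}.
Under single-policy coverage, a factor $\min\{d,H\}$ separates our upper and lower bounds, and our bound for general classes scales as $\eps^{-4}$.
Finally, realizability for all policies is a strong requirement, although the lower bounds of \cite{jia,liu} show that it cannot simply be replaced by realizability of the one policy of interest.

\appendix
\section*{Appendix}

\section{Parameter Settings}\label{app:params}

Besides the \emph{curved} setting \eqref{eq:params}, Appendix~\ref{app:single} uses a \emph{flat} setting.
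The two differ only in $\lambda$ and $\beta$:
\begin{align*}
\text{curved:}\quad&\lambda=\frac{\eps}{24H^2},&\beta&=\frac{7\iota}{\lambda n}=\frac{168H^2\iota}{\eps n};\\
\text{flat:}\quad&\lambda=0,&\beta&=\frac{H^2\iota}{8\zeta n}=\frac{25H^3\iota}{2\eps n}.
\end{align*}
We prove Lemmas~\ref{lem:test} and \ref{lem:telescope} for both.
On $[0,H]$ we have $0\le p\le2H^2$ and $0\le\lambda p'\le3\lambda H\le1/8$, which gives \eqref{eq:UD} and $0\le U\le2H$.
In both settings,
\begin{equation}\label{eq:beta}
\beta\ge\frac{12H^2\iota}{\eps n}.
\end{equation}

\section{Proof of Lemma~\ref{lem:test}}\label{app:test}

Let $\sigma$ be a policy that makes $(f,V)$ honest.
For one stage-$h$ transition, put $q=q_h^\sigma(S,A)$ and $v=v_{h+1}^\sigma(S')$.
Let $Z=D(q)-R-D(v)$ in the case of $T_h^+$, and $Z=R+U(v)-U(q)$ in the case of $T_h^-$.
In this proof, $\E$ and $\Var$ are conditional on $(S,A)$.
With $r=\E R\in[0,1]$, the Bellman equation reads $q=r+\E v$.

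\textbf{Curved setting:}
The maps $U$ and $D$ are $\frac32$-Lipschitz.
Replacing $(f,V)$ by $(q,v)$ therefore changes each summand by at most $3\zeta$, so the statistic is at most $\hE_h[\mathbf 1_BZ]$.
Let $\tau=r+\Var(v)$.
Since $q,\E v\le H$,
\[
p(q)-\E p(v)=r\,(3H-q-\E v)+\Var(v)\ge\tau .
\]
For either choice of $Z$ it follows that $\E Z=-\lambda\big(p(q)-\E p(v)\big)\le-\lambda\tau$.
Also $|Z|\le R+\frac32|v-q|\le\frac52H$, and
\[
\E Z^2\le2\E R^2+\tfrac92\E(v-q)^2\le2r+\tfrac92\big(\Var(v)+r^2\big)\le7\tau .
\]
Take $t=\lambda/7$, so that $|tZ|\le1$.
From $e^w\le1+w+w^2$ for $|w|\le1$ we get
\[
\E e^{tZ}\le1-t\lambda\tau+7t^2\tau=1 .
\]
The indicator $\mathbf 1_B$ is a function of $(S,A)$, so $e^{t\mathbf 1_BZ}$ has mean at most one.
The $n$ transitions are independent.
By Markov's inequality, $\hE_h[\mathbf 1_BZ]$ exceeds $\iota/(tn)=\beta$ with probability at most $e^{-\iota}$.

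\textbf{Flat setting:}
Now $U$ and $D$ are the identity, so the replacement costs only $2\zeta$ and the statistic is at most $\hE_h[\mathbf 1_B(Z-\zeta)]$.
Here $\E Z=0$ and $R+v\in[0,H]$.
For $t=8\zeta/H^2$, Hoeffding's lemma gives $\E e^{t(Z-\zeta)}\le e^{t^2H^2/8-t\zeta}=1$.
Markov's inequality applies as before, again with $\iota/(tn)=\beta$. \qed

\section{Proof of Lemma~\ref{lem:telescope} and Proposition~\ref{prop:unlinked}}\label{app:telescope}

Let $\bar X$ be the average of $n$ independent copies of a variable $X\in[0,H]$, and let $t\in(0,1]$.
The inequality $e^w\le1+w+w^2$ for $|w|\le1$ gives $\E e^{\pm tX/H}\le\exp((\pm t+t^2)\E X/H)$.
By Markov's inequality, each of
\begin{equation}\label{eq:chernoff}
\bar X\ge(1-t)\E X-\frac{H\iota}{tn},\qquad\qquad \bar X\le(1+t)\E X+\frac{H\iota}{tn}
\end{equation}
fails with probability at most $e^{-\iota}$.

\begin{proof}[Proof of Lemma~\ref{lem:telescope}]
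Let $\cE_2$ be the event that the first inequality in \eqref{eq:chernoff}, with $t=1/2$, holds for $X=z_h(S,A)$, for all $h$ and all $(f_h,u_h)\in\cF_h\times\cU_h$.
It fails with probability at most $HM^2e^{-\iota}\le\delta/2$.

Suppose \eqref{eq:step} holds.
For $h<H$ we have $\hE_hy_{h+1}(S')=\hE_{h+1}y_{h+1}(S)$.
Also $y_{H+1}=0$, and every trajectory starts at $s_1$.
Summing \eqref{eq:step} over $h$ thus gives \eqref{eq:emp}.
On $\cE_2$ it follows that
\begin{equation}\label{eq:pop}
y_1(s_1)+\sum_{h=1}^H\E_{\mu_h}z_h\le4H\beta+\frac{4H^2\iota}{n}\le5H\beta,
\end{equation}
where the last step uses \eqref{eq:beta} and $\eps\le H$.
Since $z_h\ge0$, we have $\E_{\nu_h^\pi}z_h\le C^\pi\E_{\mu_h}z_h$ whenever $C^\pi<\infty$.
As $y_1\ge0$ and $C^\pi\ge1$, multiplying \eqref{eq:pop} by $2C^\pi$ gives \eqref{eq:total}.
For $C^\pi=\infty$ there is nothing to prove.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unlinked}]
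Lemma~\ref{lem:test} concerns one stage at a time and is unaffected.
We only need a substitute for \eqref{eq:pop}.
Put $t=1/(2H+1)$.
Let $\cE_2$ now be the event that, on the stage-$h$ sample, the first inequality in \eqref{eq:chernoff} holds for every possible $x_h(S,A)$ and the second holds for every possible $y_{h+1}(S')$, for all $h$.
It fails with probability at most $2HM^2e^{-\iota}\le\delta/2$.

Write $X_h=\E_{\mu_h}x_h$ and $Y_h=\E_{\mu_h}y_h\le X_h$, with $Y_{H+1}=0$.
For $h<H$, the law of $S'$ at stage $h$ is the state marginal of $\mu_{h+1}$.
So on $\cE_2$, condition \eqref{eq:step} implies $(1-t)X_h\le(1+t)Y_{h+1}+2\beta+2H\iota/(tn)$.
Dividing by $1-t$ gives
\[
X_h\le\Big(1+\frac1H\Big)Y_{h+1}+b,\qquad b=3\beta+\frac{9H^2\iota}{n}.
\]
Backward induction yields $Y_h\le X_h\le eHb$, and therefore $X_h-Y_{h+1}\le4b$.
Consequently
\[
y_1(s_1)+\sum_{h=1}^H\E_{\mu_h}z_h=\sum_{h=1}^H(X_h-Y_{h+1})\le12H\beta+\frac{36H^3\iota}{n}\le15H\beta,
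\]
by \eqref{eq:beta} and $\eps\le1$.
Thus \eqref{eq:total} holds with its right side tripled.
In each of the three theorems, $n$ enters the final error bound only through that right side, which is proportional to $1/n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:single}}\label{app:single}

In Game~\ref{game} an honest Min also makes concessions, and bounding them requires coverage of the output policy.
Here only Max will concede.
We first work under Assumption~\ref{ass:general}, in either parameter setting.

\subsection{Learner}

Let $\alpha=\zeta/H^2$ and $K=\lceil2H^2\log(2|\cA|)/\zeta^2\rceil$, and define
\[
\cG_h=\Big\{\sum_{j=1}^kU\circ g^j:\ 0\le k\le K,\ g^1,\dots,g^k\in\cF_h\Big\},\qquad
\cU_h=\{G/K:G\in\cG_h\}.
\]
In the definition of $\iota$, take $M=\max_h|\cG_h|$.
Since $U$ is injective, $|\cF_h|\le M$.
Let $\Pi_\cG$ be the set of policies that, at each stage $h$, have the form $\pi(a|s)\propto\exp(\alpha G(s,a))$ for some $G\in\cG_h$.
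Let $\mathcal B_h$ be the family of sets $B_h$ that \eqref{eq:excess} produces from $\cF_h\times\cU_h$.

Call $g\in\cF_1\times\dots\times\cF_H$ \emph{plausible for $\pi$} if, with $g_{H+1}=0$,
\[
T_h^-\big(g_h,\ g_{h+1}(\cdot,\pi),\ B\big)\le\beta\qquad\text{for all }h\in[H],\ B\in\mathcal B_h .
\]
Let $\underline J(\pi)$ be the least value of $g_1(s_1,\pi)$ over plausible $g$, or $0$ if there is none.
The learner returns a maximizer $\check\pi$ of $\underline J$ over $\Pi_\cG$.

\subsection{Error Bound}

\textbf{A one-sided concession:}
For $(f_h,u_h)\in\cF_h\times\cU_h$, define
\begin{equation}\label{eq:V2}
V_h(s)=\max\Big\{\min_af_h(s,a),\ \max_a\big(f_h(s,a)-2z_h(s,a)\big)\Big\},
\end{equation}
and put $V_{H+1}=0$.
Then \eqref{eq:range} holds, and for all $(s,a)\in\cS_h\times\cA$,
\begin{equation}\label{eq:V2prop}
f_h(s,a)-V_h(s)\le2z_h(s,a),\qquad D(V_h(s))\le\max_{a'}u_h(s,a')+\gamma_h+y_h(s).
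\end{equation}
The first inequality is immediate.
For the second, note that $D(f_h(s,a))\le u_h(s,a)+\gamma_h+x_h(s,a)$ for every $a$.
If $V_h(s)=\min_af_h(s,a)$, apply this at an action with $x_h(s,a)=y_h(s)$.
Otherwise $V_h(s)=f_h(s,a)-2z_h(s,a)$ for some $a$.
Then $D(V_h(s))\le D(f_h(s,a))-z_h(s,a)$ by \eqref{eq:UD}, and we apply it at that action.

\textbf{The good event:}
Consider the tests $T_h^-$ in the definition of plausibility, over all $g$ and all $\pi\in\Pi_\cG$.
Each is determined by $g_h$, $g_{h+1}$, $\pi_{h+1}$ and $B$, so there are at most $M^5$ per stage.
Consider also the tests $T_h^+(f_h,V_{h+1},B_h)$ obtained from $(f_h,u_h,f_{h+1},u_{h+1})$ through \eqref{eq:excess} and \eqref{eq:V2}.
There are at most $M^4$ of these per stage.
Let $\cE_1$ be the event that all of these tests that involve an honest pair are passed.
By Lemmas~\ref{lem:test} and \ref{lem:telescope}, $\cE_1\cap\cE_2$ has probability at least $1-\delta$.
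We work on this event.

\textbf{Pessimism:}
For $\pi\in\Pi_\cG$, pick $g_h\in\cF_h$ within $\zeta$ of $q_h^\pi$ at each stage.
Each pair $(g_h,g_{h+1}(\cdot,\pi))$ is honest, so $g$ is plausible for $\pi$.
Hence a plausible $g$ always exists, and
\begin{equation}\label{eq:pess}
\underline J(\pi)\le J(\pi)+\zeta .
\end{equation}

\textbf{Averaging the critics:}
For $k=1,\dots,K$ in turn, define $\pi^k\in\Pi_\cG$ by
\[
\pi^k(a|s)\propto\exp\Big(\alpha\sum_{j<k}U(g_h^j(s,a))\Big)\qquad\text{for }s\in\cS_h,
\]
and let $g^k$ be plausible for $\pi^k$ with $g_1^k(s_1,\pi^k)=\underline J(\pi^k)$.
Put
\[
u_h=\frac1K\sum_{k=1}^KU\circ g_h^k\in\cU_h,\qquad w_h(s)=\frac1K\sum_{k=1}^KU\big(g_h^k(s,\pi^k)\big),\qquad w_{H+1}=0 .
\]
For any sequence of $K$ payoff vectors in $[0,2H]^{\cA}$, exponential weights with step size $\alpha$ has regret at most $\log|\cA|/\alpha+\alpha K(2H)^2/8$ against the best action \cite[Theorem~2.2]{cbl}.
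With our choices this is at most $K\zeta$.
Apply it at each state to the payoffs $U(g_h^k(s,\cdot))$.
Since $U$ is concave, we obtain
\begin{equation}\label{eq:hedge}
\max_au_h(s,a)\le\frac1K\sum_{k}\sum_a\pi^k(a|s)U(g_h^k(s,a))+\zeta\le w_h(s)+\zeta .
\end{equation}
Averaging the plausibility constraints over $k$ gives
\begin{equation}\label{eq:avg}
\hE_h\Big[\mathbf 1_B\big(R+w_{h+1}(S')-u_h(S,A)-3\zeta\big)\Big]\le\beta\qquad\text{for all }h\in[H],\ B\in\mathcal B_h .
\end{equation}
Finally, by \eqref{eq:UD}, the choice of $\check\pi$ and \eqref{eq:pess},
\begin{equation}\label{eq:w1}
w_1(s_1)\le\underline J(\check\pi)+2\lambda H^2\le J(\check\pi)+\zeta+2\lambda H^2 .
\end{equation}

\textbf{Honest play against the average:}
Let $f_H,\dots,f_1$ be chosen by the strategy of Lemma~\ref{lem:witness}, where in round $h$ the player is handed the function \eqref{eq:V2} formed from $(f_h,u_h)$.
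On $\cE_1$ we have $T_h^+(f_h,V_{h+1},B_h)\le\beta$.
Add this to \eqref{eq:avg} with $B=B_h$:
\begin{align*}
2\beta&\ge\hE_hx_h(S,A)-\hE_h\Big[\mathbf 1_{B_h}\big(D(V_{h+1}(S'))-w_{h+1}(S')-\zeta-\gamma_{h+1}\big)\Big]\\
&\ge\hE_h\big[x_h(S,A)-y_{h+1}(S')\big].
\end{align*}
For $h<H$ the second step follows from \eqref{eq:V2prop} and \eqref{eq:hedge}.
For $h=H$ it holds because $V_{H+1}$, $w_{H+1}$ and $\gamma_{H+1}$ vanish.
So \eqref{eq:step} holds, and with it \eqref{eq:total}.

Let $\pi\in\Pi$ be arbitrary.
By \eqref{eq:witness} and the first part of \eqref{eq:V2prop},
\[
J(\pi)\le V_1(s_1)+3H\zeta+2\sum_h\E_{\nu_h^\pi}z_h .
\]
By \eqref{eq:UD}, the second part of \eqref{eq:V2prop}, \eqref{eq:hedge} and \eqref{eq:w1},
\[
V_1(s_1)\le J(\check\pi)+4\lambda H^2+(7H+2)\zeta+y_1(s_1).
\]
Combining these with \eqref{eq:total},
\begin{equation}\label{eq:singlefinal}
J(\pi)-J(\check\pi)\le4\lambda H^2+12H\zeta+10C^\pi H\beta\le\frac\eps3+10C^\pi H\beta .
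\end{equation}
This is at most $\eps$ when $n\ge2520\,C^\pi H^3\iota/\eps^2$ in the curved setting, and when $n\ge188\,C^\pi H^4\iota/\eps^2$ in the flat setting.

\subsection{Bounding $M$}

For a general class, $M\le(N+1)^K$ with $K=O(H^4\log(2|\cA|)/\eps^2)$.
The curved setting then gives the last claim of Theorem~\ref{thm:single}.

Under Assumption~\ref{ass:linear} we avoid clipping, since it would destroy the structure of the sums in $\cG_h$.
For $\theta\in\Theta$ put
\[
f_\theta(s,a)=\frac{H}{H+\zeta}\Big(\ip{\phi(s,a),\theta}+\frac\zeta2\Big),
\]
and let $\cF_h$ consist of those $f_\theta$ that map $\cS_h\times\cA$ into $[0,H]$.
(This learner thus uses the feature map at all states.)
The affine map above sends $[-\zeta/2,H+\zeta/2]$ onto $[0,H]$ and moves each point of that interval by at most $\zeta/2$.
By \eqref{eq:round}, Assumption~\ref{ass:general} holds.

At each $(s,a)$, the number $U(f_\theta(s,a))$ is a polynomial in $\theta$ of degree at most two.
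A member of $\cG_h$ is therefore determined by $k$, $\sum_{j\le k}\theta^j$ and $\sum_{j\le k}\theta^j(\theta^j)^\top$.
The coordinates of $\theta^j/\rho$ are integers of absolute value at most $\Lambda=\lceil L_2/\rho\rceil$.
Hence
\[
M\le(K+1)\,(2K\Lambda+1)^d\,(2K\Lambda^2+1)^{d^2}.
\]
In the flat setting the polynomial has degree at most one, and the last factor can be dropped.
Up to logarithmic factors, $\iota$ is thus at most $d^2$ in the curved setting and at most $d$ in the flat one.
Use the curved setting if $d\le H$ and the flat setting otherwise.
Then \eqref{eq:singlefinal} gives the first claim of Theorem~\ref{thm:single}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Both parts use the following fact.
If $\xi\in[0,1]$ and $\E\xi\ge1/4$, then $\mathbb P(\xi>1/8)\ge1/7$.

\subsection{Part (a)}

\textbf{Instances:}
Let $m=\lfloor(d-1)/2\rfloor\ge d/4$, $h_0=\lfloor H/2\rfloor$, $\Delta=128\eps/H\le1/6$ and $\cA=\{0,1\}$.
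Each stage $2,\dots,H$ has $m$ numbered states, a good state and a bad state.
An instance is indexed by signs $\omega_{h,i}\in\{\pm1\}$, for $2\le h\le h_0$ and $i\in[m]$.

From $s_1$, both actions lead to a uniformly random numbered state.
At a stage $2\le h\le h_0$, action $a$ in state $i$ leads to the good state with probability $(\frac12+a\omega_{h,i}\Delta)/H$ and to the bad state with probability $(\frac12-a\omega_{h,i}\Delta)/H$.
With the remaining probability it leads to a uniformly random numbered state.
At later stages, numbered states lead to uniformly random numbered states.
Good and bad states keep their type, and every stage-$H$ state leads to the terminal state.
The reward is $1$ in the good state at stages $h>h_0$, and $0$ otherwise.
The behavior policy takes action $1$ with probability $1/C$ in numbered states, and acts uniformly elsewhere.

\textbf{Checking the assumptions:}
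Give the $2m$ pairs $(i,a)$ distinct standard basis vectors as features.
Give $s_1$ and the good state one further basis vector, for both actions, and give the bad state the zero vector.
Action values do not depend on the action at $s_1$ or at the good state, and they vanish at the bad state.
So Assumption~\ref{ass:linear} holds with $\eta=0$, $L_1=1$ and $L_2=H\sqrt d$.

The probability of each numbered state does not depend on the policy, so the density ratio there is at most $C$.
Under every policy, the good and the bad state each receive between one third and two thirds of the remaining probability.
The ratio at these states is therefore at most $4$, and at $s_1$ it is at most $2$.
So Assumption~\ref{ass:conc} holds.

\textbf{Reduction to testing:}
At $(h,i)$ the optimal action is $1$ if $\omega_{h,i}=1$, and $0$ otherwise.
Let $\xi$ be the probability that $\hat\pi$ assigns to the other action, averaged over the $(h_0-1)m$ pairs $(h,i)$.
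Each stage $2\le h\le h_0$ is reached in a numbered state with probability $(1-1/H)^{h-2}\ge1/2$.
Entering the good state is worth $H-h_0\ge H/2$, and $h_0-1\ge H/4$.
Therefore
\[
J(\pi^\star)-J(\hat\pi)\ge\frac H2\cdot\frac12\cdot\frac\Delta H\cdot\frac H4\cdot\xi=8\eps\,\xi .
\]
If two instances differ in one sign, the chain rule bounds the Kullback--Leibler divergence between their datasets by
\[
n\cdot\frac1{mC}\cdot\frac1H\cdot2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le\frac{12n\Delta^2}{mCH}.
\]
This is at most $1/2$ if $n\le c\,CH^3d/\eps^2$ with $c=1/(96\cdot128^2)$.
By Pinsker's inequality, the total variation distance is then at most $1/2$.
So the expected probability of the wrong action at that pair, averaged over the two instances, is at least $1/4$.
For uniformly random signs we conclude that $\E\xi\ge1/4$.
Hence some instance has $\mathbb P(\xi>1/8)\ge1/7$, and on that event the suboptimality exceeds $\eps$. \qed

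\subsection{Part (b)}

Let each stage $2,\dots,H$ have $2n$ states, and let the next state be uniform whatever the current state and action.
There are two actions, and the behavior policy is uniform, so Assumption~\ref{ass:conc} holds with $C=2$.
The reward at $s_1$ is zero.
In each state of stages $2,\dots,H$, one action pays $2\eta$ and the other pays $0$.
The paying action is drawn uniformly, independently across states.

For every policy, $q_h^\pi$ equals the immediate reward plus a constant.
It is therefore within $\eta$ of a constant in $[0,H]$, and Assumption~\ref{ass:linear} holds with $\phi\equiv1$ and $L_2=H$.

Let $\xi$ be the probability that $\hat\pi$ takes the non-paying action, averaged over the states of stages $2,\dots,H$.
Then $J(\pi^\star)-J(\hat\pi)=2(H-1)\eta\,\xi$.
At least half of the states of each stage are absent from the data.
Given the data, the paying action in such a state is still uniform.
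Thus $\E\xi\ge1/4$, and some instance has $\mathbb P(\xi>1/8)\ge1/7$. \qed

\end{document}
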